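\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ah}{\widehat{\mathcal A}}
\newcommand{\An}{\mathcal A_n}
\newcommand{\Mh}{\widehat M}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
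\begin{center}
{\bfseries\large Freezing Transitions for High-Dimensional Empirical\\ KL-Unbalanced Optimal Transport\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Kullback--Leibler unbalanced optimal transport (KL-UOT) between the empirical measures of two high-dimensional Gaussian samples. For noncommuting covariances, unequal penalties and unequal sample sizes, the action has an explicit deterministic equivalent built from a ridge product. Sampling raises the marginal penalties $\tau_i$ to effective values $t_i$ and creates a coupling entropy of strength $\min\{t_0,t_1,t_0+t_1-\tau_0-\tau_1\}$. The position of $(t_0,t_1)$ defines a phase diagram, and under a nondegeneracy condition we find the logarithmic correction inside every phase. Two equal-sized samples from one population, equally penalized, pass through three phases. In the first, the optimal plan freezes onto a few close pairs, its weights have a Poisson--Dirichlet limit, and the transported mass has a stable limit. In the second, the plan is asymptotically a Gibbs measure and the mass is an explicit determinant. In the third, the mass carries a fractional power of $\log n$. In proportional dimension both transitions occur at the scale $\tau_p\asymp\sqrt{p/\log p}$, with explicit constants.
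\end{abstract}

{\small\noindent\textbf{Keywords.} unbalanced optimal transport; empirical measures; ridge product; random energy model; Poisson--Dirichlet law.\par}

\section{Introduction}

Transport costs are usually computed from samples. In fixed dimension the sample value approaches the population value, and the statistical problem is to find the rate. When the dimension grows with the sample size, the discrepancy need not vanish, and the sample value has an asymptotic theory of its own. This paper develops that theory for Kullback--Leibler unbalanced optimal transport (KL-UOT)~\cite{LMS,CPSV}. For probability measures $\mu_0,\mu_1$ on $\R^p$, the problem is
\begin{equation}\label{eq:uot}
\mathcal U(\mu_0,\mu_1)=\inf_{\gamma\ge0}\Bigl\{\int\|x-y\|^2\dd\gamma+\tau_0\KL(\gamma_0\mid\mu_0)+\tau_1\KL(\gamma_1\mid\mu_1)\Bigr\},
\end{equation}
where $\gamma_0,\gamma_1$ are the marginals of $\gamma$ and $\KL(u\mu\mid\mu)=\int(u\log u-u+1)\dd\mu$. Put $T=\tau_0+\tau_1$, and let the \emph{action} $\mathcal A$ be the same infimum over probability measures $\gamma$. Optimizing the total mass shows that the transported mass is $M=e^{-\mathcal A/T}$ and that $\mathcal U=T(1-M)$.

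For Gaussian inputs, Yang and Zhang solved \eqref{eq:uot} in closed form~\cite{YZclosed}. In~\cite{YZ} they expressed the equal-penalty action through the ridge transforms $R_i=r\Sigma_i(I+r\Sigma_i)^{-1}$, $r=2/\tau$, and the ridge product $R_1^{1/2}R_0R_1^{1/2}$. They then substituted sample covariances for the $\Sigma_i$ in proportional dimension. At fixed penalty the resulting mass is exponentially small even when the populations coincide, and it recovers at the scale $\tau_p\asymp p$.

That analysis transports the Gaussians fitted to the two samples. We ask what happens without the fitting step: \emph{how much mass is transported between the samples themselves, and which points carry it?} The second half of the question is specific to unbalanced transport. A balanced plan must use every point. An unbalanced plan can discard almost all of a sample of size $n_i$ for a price of at most $\tau_i\log n_i$, and concentrate on a few exceptionally close pairs.

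The statistical results on KL-UOT known to us concern convergence rates in fixed dimension~\cite{VV,PII} or concentration of minibatch averages around their mean~\cite{Fatras}. They do not identify the exponential order of the empirical mass in high dimension. The closest ideas come from two other subjects. In information theory, balanced transport under a mutual-information constraint describes lossy coding with a prescribed output law~\cite{SLY,BWO}, and logarithmic corrections appear as coding redundancies~\cite{ZYW}. In statistical mechanics, sums of random exponentials freeze at low temperature, as in the random energy model~\cite{Derrida,Ruelle} and its nonhierarchical version~\cite{BK}. Biroli and M\'ezard~\cite{BM} found this transition in high-dimensional kernel density estimation, which corresponds to one of our samples being a single point. Extreme-value laws for the closest pair of high-dimensional points on a sphere appear in~\cite{CFJ}. Empirical KL-UOT involves both mechanisms, and their competition produces the phase diagram below.

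Let $\Ah$ be the action between samples of sizes $n_0,n_1$. Let $\Ecal(t_0,t_1,\eps)$ be the population action with marginal penalties $t_0,t_1$ and an additional penalty $\eps$ on mutual information. Our deterministic equivalent is
\begin{equation}\label{eq:intro}
\An=\max_{t_i\ge\tau_i}\Bigl\{\Ecal\bigl(t_0,t_1,\min\{t_0,t_1,t_0+t_1-T\}\bigr)-\sum_{i=0}^1(t_i-\tau_i)\log n_i\Bigr\},
\end{equation}
and $\Ecal$ is an explicit spectral functional of the ridge product with parameters $2/t_i$. We prove the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \textit{Deterministic equivalent.} One always has $\E\Ah\ge\An$, and a matching nonasymptotic upper bound holds. At fixed penalties and $\log n_i=O(p)$, the error is $O(p^{3/4})$.
\item \textit{Logarithmic corrections.} Inside each phase, $\Ah-\An$ is an explicit multiple of $\log\log(n_0n_1)$, up to an error $O_\Prob(t_0+t_1)$. For fixed penalties and $\log n_i\asymp p$, this determines the exponentially small mass up to a tight factor.
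\item \textit{Freezing of the optimal plan.} When $t_0=t_1>T$, the ranked weights of the normalized optimal plan converge to the Poisson--Dirichlet law of index $\lim T/t_0$. When $t_0=t_1=T$, the plan is asymptotically a delocalized Gibbs measure, although \eqref{eq:uot} contains no coupling entropy.
\item \textit{Penalty scaling.} For equal populations, penalties and sample sizes there are three phases, with explicit spectral boundaries. If $\log n=o(p)$ and $\tau=\bar\tau(\tr\Sigma^2/\log n)^{1/2}$, the transitions are at $\bar\tau=1/\sqrt2$ and $\bar\tau=\sqrt3/2$.
\end{enumerate}

Several tools are taken from elsewhere. Semi-couplings are from~\cite{CPSV}, and for $t_0=t_1$ the closed form of $\Ecal$ is a reparametrization of the entropic formula in~\cite{Janati}. The lower bound adapts the information-theoretic control of selection bias~\cite{RZ}. The upper bound combines a likelihood-encoder construction~\cite{SCP} with Talagrand's inequality~\cite{Talagrand}. The new results are formula \eqref{eq:intro}, its phase diagram and corrections, and the limit laws of the optimal plan.

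The first-order bound needs only bounded spectra and a mean difference of norm $O(\sqrt p)$. The second-order results exclude phase boundaries. Limit laws for the plan are proved only in the two phases in (iii).

Section~\ref{sec:spectral} constructs $\An$, and Section~\ref{sec:first} compares it with $\Ah$. Section~\ref{sec:second} gives the second-order theory and Section~\ref{sec:scaling} the explicit phase diagrams. Gaussian computations and local limit estimates are in Appendices~\ref{app:gauss} and~\ref{app:local}.

\section{Spectral formulation of empirical KL-UOT}\label{sec:spectral}

Let $\mu_i=\N(m_i,\Sigma_i)$ and $\delta=m_0-m_1$. Let $X_1,\dots,X_{n_0}\sim\mu_0$ and $Y_1,\dots,Y_{n_1}\sim\mu_1$ be independent, with $n_i\ge2$. Write
\[
w_i=\tau_i/T,\qquad \ell_i=\log n_i,\qquad N=n_0n_1,\qquad \ell=\log N,
\]
and abbreviate $f(X_a,Y_b)$ to $f_{ab}$. All parameters may depend on $p$. The following condition is in force throughout.

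\begin{assumption}[Spectral bounds]\label{ass:bounds}
For fixed $0<\underline\lambda\le\overline\lambda$, one has $\underline\lambda I\preceq\Sigma_i\preceq\overline\lambda I$ and $\|\delta\|^2\le\overline\lambda p$.
\end{assumption}

Positive constants $c,C$ depend only on $\underline\lambda,\overline\lambda$ and, from Section~\ref{sec:second} on, on a margin $\eta$.

\subsection{Finite-sample identities}

A \emph{plan} is an $n_0\times n_1$ probability matrix $q$, with marginals $q_0,q_1$. If $H$ denotes Shannon entropy, the empirical action and mass are
\begin{equation}\label{eq:emp}
\Ah=\min_q\Bigl\{\sum_{a,b}q_{ab}\|X_a-Y_b\|^2+\sum_{i=0}^1\tau_i\bigl(\ell_i-H(q_i)\bigr)\Bigr\},\qquad \Mh=e^{-\Ah/T}.
\end{equation}
Let $\widehat q$ be any measurable minimizer. Define the kernel, partition function and Gibbs plan by
\[
K(x,y)=n_0^{-w_0}n_1^{-w_1}e^{-\|x-y\|^2/T},\qquad Z=\sum_{a,b}K_{ab},\qquad G_{ab}=K_{ab}/Z.
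\]
A \emph{matching} is a set of pairs $(a,b)$ no two of which share a row or a column.

\begin{lemma}[Semi-couplings and the Gibbs plan]\label{lem:semi}
One has
\begin{equation}\label{eq:semi}
\Mh=\max\Bigl\{\sum_{a,b}K_{ab}(U^0_{ab})^{1-w_0}(U^1_{ab})^{1-w_1}:\ U^i\ge0,\ \sum_aU^0_{ab}\le1,\ \sum_bU^1_{ab}\le1\Bigr\}.
\end{equation}
Moreover, for every matching $\mathcal M$,
\begin{equation}\label{eq:gibbs}
G(\mathcal M)\le\Mh/Z\le e^{-\KL(\widehat q\mid G)}.
\end{equation}
\end{lemma}

\begin{proof}
Divided by $T$, the objective in \eqref{eq:emp} equals
\[
\KL(q\mid G)-\log Z+w_1\{H(q)-H(q_1)\}+w_0\{H(q)-H(q_0)\}.
\]
The braces are conditional entropies. Their nonnegativity gives the upper bound in \eqref{eq:gibbs}. They are also the minima of $-\sum q\log U^0$ and $-\sum q\log U^1$ under the constraints in \eqref{eq:semi}. Minimizing first over $q$, by the Gibbs variational principle, proves \eqref{eq:semi}. The choice $U^0=U^1=\mathbf 1_{\mathcal M}$ gives the lower bound in \eqref{eq:gibbs}.
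\end{proof}

\subsection{Entropic ridge products}

For a probability measure $\gamma$ on $\R^p\times\R^p$, put
\[
\mathcal C=\int\|x-y\|^2\dd\gamma,\qquad D_i=\KL(\gamma_i\mid\mu_i),\qquad J=\KL(\gamma\mid\gamma_0\otimes\gamma_1),
\]
and $D=D_0+D_1+J=\KL(\gamma\mid\mu_0\otimes\mu_1)$. For $t_i>0$ and $0\le\eps\le\min\{t_0,t_1\}$, define
\begin{equation}\label{eq:E}
\Ecal(t_0,t_1,\eps)=\inf_{\gamma:\,D<\infty}\{\mathcal C+t_0D_0+t_1D_1+\eps J\}.
\end{equation}
The objective equals $\mathcal C+\sum_i(t_i-\eps)D_i+\eps D$, so it is convex in $\gamma$.

The population problem \eqref{eq:uot} has a unique minimizer, which is Gaussian and supported on an affine graph~\cite[Theorem~2.1]{YZclosed}. Its normalization can be approximated by nondegenerate Gaussians with the same marginals. Hence at $\eps=0$ the infimum \eqref{eq:E} is the population action and is not attained.

\begin{proposition}[Entropic ridge-product formula]\label{prop:ridge}
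Let $0<\eps\le\min\{t_0,t_1\}$, $r_i=2/t_i$ and $R_i=r_i\Sigma_i(I+r_i\Sigma_i)^{-1}$. Let $x_1,\dots,x_p$ be the eigenvalues of $R_1^{1/2}R_0R_1^{1/2}$, and let $g_j$ be the positive root of
\begin{equation}\label{eq:g}
g(g+\eps)=x_j(g+t_0)(g+t_1).
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item \emph{Value.} One has
\begin{equation}\label{eq:ridge}
\begin{aligned}
\Ecal={}&\delta^\top(I+r_0\Sigma_0+r_1\Sigma_1)^{-1}\delta-\sum_{i=0}^1\frac{t_i}2\log\det(I-R_i)\\
&+\frac12\sum_{j=1}^p\Bigl\{\eps\log\Bigl(1+\frac{g_j}\eps\Bigr)-\sum_{i=0}^1t_i\log\Bigl(1+\frac{g_j}{t_i}\Bigr)\Bigr\}.
\end{aligned}
\end{equation}
\item \emph{Minimizer.} The minimizer $\gamma$ is unique and is a nondegenerate Gaussian. The gradient of $\Ecal$ is $(D_0,D_1,J)$. The densities $u_i=\mathrm d\gamma_i/\mathrm d\mu_i$ and $\rho=\mathrm d\gamma/\mathrm d(\mu_0\otimes\mu_1)$ satisfy
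\begin{equation}\label{eq:EL}
\|x-y\|^2+(t_0-\eps)\log u_0(x)+(t_1-\eps)\log u_1(y)+\eps\log\rho(x,y)=\Ecal.
\end{equation}
\item \emph{Bounds.} The covariance $P_i$ of $\gamma_i$ satisfies $(\Sigma_i^{-1}+r_iI)^{-1}\preceq P_i\preceq\overline\lambda I$. The canonical correlations $s_j$ of $\gamma$ satisfy $s_j^2=g_j/(g_j+\eps)$, and $g_j\le2\overline\lambda$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. For $t_0=t_1=\tau$ and $\eps\downarrow0$, the second line of \eqref{eq:ridge} tends to $\tau\sum_j\log(1-\sqrt{x_j})$, and one recovers the ridge-product identity of~\cite{YZ}.

\subsection{Effective penalties}

\begin{definition}[Effective penalties]
For $t_i\ge\tau_i$, set
\[
\eps(t)=\min\{t_0,t_1,t_0+t_1-T\},\qquad
\Psi(t)=\Ecal(t_0,t_1,\eps(t))-\sum_{i=0}^1(t_i-\tau_i)\ell_i,
\]
and $\An=\sup\Psi$. The coordinates of a maximizer are called \emph{effective penalties}.
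\end{definition}

Since $\eps(t)$ is concave and $J\ge0$, the function $\Psi$ is concave.

\begin{proposition}[Information constraints]\label{prop:dual}
The value $\An$ is the minimum of $\mathcal C+\tau_0d_0+\tau_1d_1$ over all $(\gamma,d_0,d_1)$ such that
\begin{equation}\label{eq:constraints}
D_i\le d_i\le\ell_i,\qquad D\le d_0+\ell_1,\qquad D\le\ell_0+d_1.
\end{equation}
Effective penalties exist. For any choice $t$ of them, $\eps(t)>0$, and the optimal $\gamma$ is the Gaussian of Proposition~\ref{prop:ridge} at $(t_0,t_1,\eps(t))$.
\end{proposition}

\begin{proof}
The minimum is attained, since $\{D\le\ell\}$ is weakly compact and all the functionals are lower semicontinuous. The program is convex, and $\gamma=\mu_0\otimes\mu_1$, $d_i=\ell_i/2$ is strictly feasible. By Lagrange duality~\cite[Section~8.6]{Luenberger}, the dual maximum is therefore attained and equals the minimum.

Attach multipliers $\sigma_i$ to $D_i\le d_i$, $\kappa_i$ to $d_i\le\ell_i$, and $\eps_0,\eps_1$ to the last two constraints. The infimum over $d_i\in\R$ is finite exactly when $\tau_i+\kappa_i=\sigma_i+\eps_i$. Put $\eps=\eps_0+\eps_1$ and $t_i=\sigma_i+\eps$, so that $t_i-\tau_i=\kappa_i+\eps_{1-i}$. The dual function is then $\Ecal(t_0,t_1,\eps)-\sum_i(t_i-\tau_i)\ell_i$. Nonnegative multipliers produce exactly the triples with $t_i\ge\tau_i$ and $0\le\eps\le\eps(t)$. As $\Ecal$ is nondecreasing in $\eps$, the dual value is $\max\Psi$.

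A primal minimizer minimizes the Lagrangian at every dual maximizer. Thus \eqref{eq:E} is attained at $(t_0,t_1,\eps(t))$, which forces $\eps(t)>0$.
\end{proof}

From now on $t$ is a fixed choice of effective penalties, $\eps=\eps(t)$, and $\gamma,u_i,\rho,D_i,J$ refer to the corresponding minimizer. Equation \eqref{eq:EL} becomes
\begin{equation}\label{eq:master}
T\log K=-\An+(t_0-\eps)\log\frac{u_0}{n_0}+(t_1-\eps)\log\frac{u_1}{n_1}+\eps\log\frac\rho N.
\end{equation}

\section{First-order deterministic equivalent}\label{sec:first}

\begin{lemma}[Information densities]\label{lem:var}
In coordinates in which $\gamma$ is standard Gaussian, $\log u_0$, $\log u_1$ and $\log\rho$ are quadratic polynomials whose Hessians have operator norm at most $C$. Their means under $\gamma$ are $D_0,D_1,D$, and their variances are at most $C\ell$.
\end{lemma}

\begin{proof}
Evaluate the log-density of $\N(b,\operatorname{diag}(\lambda_j))$ with respect to $\N(0,I)$ at the point with coordinates $b_j+\lambda_j^{1/2}z_j$, where $z$ is standard Gaussian. Its Hessian in $z$ is $\operatorname{diag}(\lambda_j-1)$, and its mean and variance are
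\begin{equation}\label{eq:meanvar}
\frac12\sum_j(\lambda_j-1-\log\lambda_j+b_j^2)\qquad\text{and}\qquad\sum_j\Bigl\{\frac12(\lambda_j-1)^2+\lambda_jb_j^2\Bigr\}.
\end{equation}
In all three cases $\lambda_j\le2\overline\lambda/\underline\lambda$, by Proposition~\ref{prop:ridge}(iii). The variance is then at most $C$ times the mean, and $D_i\le D\le\ell$.
\end{proof}

\begin{theorem}[Deterministic equivalent]\label{thm:first}
For all $p$, $n_0,n_1\ge2$ and $\tau_0,\tau_1>0$,
\[
0\le\E\Ah-\An\le C\bigl(p^{1/2}\ell^{1/4}+T\ell^{1/2}\bigr),\qquad \Var\Ah\le Cp.
\]
\end{theorem}

\begin{proof}
For the lower bound, draw $(A,B)$ from $\widehat q$ given the samples. Let $\gamma'$ be the unconditional law of $(X_A,Y_B)$, and put $d_i'=\ell_i-\E H(\widehat q_i)\le\ell_i$. If $(A,B)$ were uniform and independent of the samples, $(X_A,Y_B)$ would have law $\mu_0\otimes\mu_1$. Data processing therefore gives
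\[
D_i(\gamma')\le d_i',\qquad D(\gamma')\le\ell-\E H(\widehat q)\le\min\{d_0'+\ell_1,\ell_0+d_1'\}.
\]
Thus $(\gamma',d_0',d_1')$ satisfies \eqref{eq:constraints}, and its objective value is $\E\Ah$.

Next write the samples as an affine image of one standard Gaussian vector. For each fixed plan, the square root of the objective in \eqref{eq:emp} is a $(2\overline\lambda)^{1/2}$-Lipschitz function of that vector, by Minkowski's inequality. The same holds for $\Ah^{1/2}$. The uniform plan gives $\E\Ah\le Cp$, so the Gaussian Poincar\'e inequality yields $\Var\Ah\le8\overline\lambda\,\E\Ah\le Cp$.

For the upper bound, let $(\gamma,d_0,d_1)$ be optimal in Proposition~\ref{prop:dual}. Set $W=N^{-1}\sum\rho_{ab}$, let $\mathbb Q$ be the law of density $W$ with respect to the sampling law $\Prob$, and use the plan $q_{ab}=\rho_{ab}/(NW)$. Its expected transport cost under $\mathbb Q$ is $\mathcal C(\gamma)$. By exchangeability, $\KL(\mathbb Q\mid\Prob)=\E[\rho_{11}\log W]$. Jensen's inequality, conditionally on $(X_1,Y_1)$, gives
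\[
\KL(\mathbb Q\mid\Prob)\le\E_\gamma\log\Bigl(1+\frac{u_0}{n_0}+\frac{u_1}{n_1}+\frac\rho N\Bigr)\le C\ell^{1/2}.
\]
The last step uses Lemma~\ref{lem:var}: the logarithm of each summand has nonpositive mean and standard deviation at most $C\ell^{1/2}$. In the same way,
\begin{align*}
\E_{\mathbb Q}\{\ell_0-H(q_0)\}
&=\E\Bigl[\rho_{11}\log\Bigl(\frac1{n_1}\sum_b\rho_{1b}\Bigr)\Bigr]-\KL(\mathbb Q\mid\Prob)\\
&\le\E_\gamma\log(u_0+\rho/n_1)\le\max\{D_0,D-\ell_1\}+C\ell^{1/2}\le d_0+C\ell^{1/2}.
\end{align*}
The second marginal is treated symmetrically, so $\E_{\mathbb Q}\Ah\le\An+CT\ell^{1/2}$.

Talagrand's inequality $W_2^2(\mathbb Q,\Prob)\le2\KL(\mathbb Q\mid\Prob)$, in the standard Gaussian coordinates~\cite{Talagrand}, and the Lipschitz bound give
\[
(\E\Ah)^{1/2}-(\E_{\mathbb Q}\Ah)^{1/2}\le C\ell^{1/4}.
\]
Since $x^2-y^2\le2x(x-y)$ and $\E\Ah\le Cp$, we obtain $\E\Ah-\E_{\mathbb Q}\Ah\le Cp^{1/2}\ell^{1/4}$.
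\end{proof}

\begin{remark}
For fixed penalties and $\log n_i=O(p)$, the theorem gives $-\log\Mh=\An/T+O_\Prob(p^{3/4})$. No commutativity or freeness of the populations is needed, because their relative eigenvectors enter through the $x_j$ in \eqref{eq:g}.
\end{remark}

\section{Second-order asymptotics and freezing}\label{sec:second}

The phases correspond to the faces of the piecewise linear function $\eps(t)$ and of its domain. The table summarizes this section, with the samples labeled so that $t_0\le t_1$.
\begin{center}
\begin{tabular}{lll}
\toprule
phase & effective penalties & coefficient of $\frac12\log\ell$ in $\Ah-\An$\\
\midrule
unfrozen & $t_1\le T$ & $\eps\cdot\#\{i:\tau_i<t_i<T\}$\\
pair-frozen & $t_0=t_1>T$ & $t_1$\\
hub-frozen & $t_1>\max\{t_0,T\}$ & $t_1+t_0\mathbf 1\{t_0>\tau_0\}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Local estimates}

Put
\[
\beta_0=\log\frac\rho{n_0u_1},\qquad \beta_1=\log\frac\rho{n_1u_0},\qquad \Delta_i=\E_\gamma\beta_i=D_i+J-\ell_i.
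\]
Informally, $e^{-\Delta_i}$ counts the points of sample $i$ that are suitable partners for a $\gamma$-typical point of the other side.

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
One has $\ell\to\infty$ and, for a fixed $\eta\in(0,1)$, $\eps\ge\eta$ and $\min\{D_0,D_1,J\}\ge\eta\ell$.
\end{assumption}

This assumption holds throughout the section. The further hypotheses of each theorem keep the parameters away from the phase boundaries. The next two lemmas are proved in Appendix~\ref{app:local}.

\begin{lemma}[Local limit theorem]\label{lem:llt}
Let $\Xi\in\R^k$, $k\le2$, have covariance $V\succ0$. Suppose that its coordinates are quadratic polynomials in a standard Gaussian vector, with Hessians of operator norm at most $h$. Then every unit cube has probability at most $C_h(\det V)^{-1/2}$. If $\lambda_{\min}(V)\to\infty$ with $h$ fixed, then for each bounded box $B$, uniformly in $z\in\R^k$,
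\[
(\det V)^{1/2}\,\Prob(\Xi-\E\Xi\in z+B)=(2\pi)^{-k/2}|B|\,e^{-z^\top V^{-1}z/2}+o(1).
\]
\end{lemma}

\begin{lemma}[Conditional nondegeneracy]\label{lem:cond}
Under $\gamma$, each of $\log u_0,\log u_1,\log\rho$ has variance of order $\ell$, and is within $\eta\ell/4$ of its mean with probability $1-O(\ell^{-2})$. There are sets $\mathcal T_i\subset\R^p$ with $\gamma_i(\mathcal T_i^c)=O(\ell^{-2})$ such that
\[
c\ell I\preceq\operatorname{Cov}(\beta_0,\beta_1)\preceq C\ell I
\]
under $\gamma$, under $\gamma(\cdot\mid x)$ for $x\in\mathcal T_0$, and under $\gamma(\cdot\mid y)$ for $y\in\mathcal T_1$. Here $\operatorname{Cov}$ denotes the $2\times2$ covariance matrix.
\end{lemma}

Conditioning restricts a Hessian to a subspace, so Lemma~\ref{lem:llt} applies under these conditional laws as well.

\subsection{Unfrozen phases}

Call side $i$ \emph{saturated} if $t_i=\tau_i$ and $\Delta_i\le-\eta\ell$, \emph{critical} if $\tau_i+\eta T\le t_i\le(1-\eta)T$, and \emph{sparse} if $t_i=T$ and $\Delta_i\ge\eta\ell$. Since $\eps>0$, at most one side is saturated.

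\begin{theorem}[Unfrozen phases]\label{thm:unfrozen}
Suppose that $D_i\le\ell_i-\eta\ell$ for $i=0,1$, that $D\le(1-\eta)\ell$, and that each side is saturated, critical or sparse. Let $\chi$ be the number of critical sides. Then
\[
\Ah=\An+\frac{\chi\eps}2\log\ell+O_\Prob(T).
\]
If $\chi=0$, the error is $o_\Prob(T)$. If both sides are sparse, then in probability
\[
\Mh/\E Z\to1,\qquad \KL(\widehat q\mid G)\to0,\qquad \max_{a,b}\widehat q_{ab}\to0.
\]
\end{theorem}

\begin{proof}
Here $\eps=t_0+t_1-T$, and stationarity of $\Psi$ gives $\Delta_i=0$ on a critical side. Put
\[
L=\ell^{\chi/2},\qquad \widetilde\beta_i=\beta_i+\log L,\qquad \theta_i=1-t_i/T\in[0,1-w_i].
\]
By \eqref{eq:semi} and \eqref{eq:master},
\begin{equation}\label{eq:Q}
Q:=L^{\eps/T}e^{\An/T}\Mh=\max_U\frac LN\sum_{a,b}\rho_{ab}\prod_{i=0}^1e^{-\theta_i\widetilde\beta_{i,ab}}(U^i_{ab})^{1-w_i}.
\end{equation}
We show that $Q$ and $1/Q$ are tight.

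\emph{Upper bound.} For each pair $(a,b)$, let $\vartheta_i=\theta_i-\frac\eta2\operatorname{sgn}\widetilde\beta_i$ on a critical side and $\vartheta_i=\theta_i$ otherwise. Then $0\le\vartheta_i\le1-w_i$ and $\vartheta_2:=1-\vartheta_0-\vartheta_1\in(0,1]$. Let $\omega=\exp(-\frac\eta2\sum|\widetilde\beta_i|)\le1$, where the sum is over the critical sides. Since $U^i\le1$, the weighted arithmetic--geometric mean inequality gives
\[
\prod_ie^{-\theta_i\widetilde\beta_i}(U^i)^{1-w_i}\le\omega^{\vartheta_2}\prod_i(e^{-\widetilde\beta_i}U^i)^{\vartheta_i}
\le\vartheta_0e^{-\widetilde\beta_0}U^0+\vartheta_1e^{-\widetilde\beta_1}U^1+\vartheta_2\omega.
\]
Now $(L\rho/N)e^{-\widetilde\beta_0}=u_1/n_1$, and $\sum_{a,b}u_1(Y_b)U^0_{ab}/n_1\le n_1^{-1}\sum_bu_1(Y_b)$, which has mean one. The second term is symmetric. Hence $\E Q\le2+L\E_\gamma\omega\le C$, by summing the bound of Lemma~\ref{lem:llt} over unit cubes. If $\chi=0$, the $\vartheta_i$ are constants and the same computation gives $\E Q\le1$.

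\emph{Lower bound.} Let $\mathcal G$ be the set of $(x,y)\in\mathcal T_0\times\mathcal T_1$ at which $\log u_0,\log u_1,\log\rho$ are within $\eta\ell/4$ of their means and $|\widetilde\beta_i|\le1$ on each critical side. Since $\log L=o(\sqrt\ell)$, Lemmas~\ref{lem:llt} and~\ref{lem:cond} give $c\le L\gamma(\mathcal G)\le C$. The variable $W=(L/N)\sum(\rho\mathbf 1_{\mathcal G})_{ab}$ has mean $L\gamma(\mathcal G)$. Only terms sharing an index are correlated, so
\[
\Var W\le L^2\,\E_\gamma\Bigl[\mathbf 1_{\mathcal G}\Bigl(\frac{u_0}{n_0}+\frac{u_1}{n_1}+\frac\rho N\Bigr)\Bigr]\le3L^2e^{-3\eta\ell/4}\longrightarrow0.
\]
Define
\[
v^i=\min\{1,e^{\widetilde\beta_i}\}\mathbf 1_{\mathcal G},\qquad
\Lambda_{ab}=\max\Bigl\{1,\sum_{a'}v^0_{a'b},\sum_{b'}v^1_{ab'}\Bigr\}.
\]
The choice $U^i=v^i/\Lambda$ is admissible. On $\mathcal G$, for large $\ell$, the factor $e^{-\theta_i\widetilde\beta_i}(v^i)^{1-w_i}$ equals one on a sparse or saturated side and is at least $e^{-1}$ on a critical side. By \eqref{eq:Q} and Cauchy--Schwarz,
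\[
Q\ge e^{-\chi}W^2/W',\qquad W'=\frac LN\sum_{a,b}(\rho\mathbf 1_{\mathcal G})_{ab}\Lambda_{ab}.
\]
Given $(X_a,Y_b)=(x,y)\in\mathcal G$, the sum $\sum_{a'\ne a}v^0_{a'b}$ has mean at most
\begin{equation}\label{eq:degree}
n_0\int(e^{\widetilde\beta_0}\mathbf 1_{\mathcal G})(x',y)\dd\mu_0(x')=L\gamma(\mathcal G\mid y)\le C,
\end{equation}
by the conditional form of Lemma~\ref{lem:llt}. The row sum is symmetric. Thus $\E W'\le C$, and $1/Q$ is tight.

\emph{The case $\chi=0$.} Now $W\to1$, and the bound in \eqref{eq:degree} is one. On a sparse side $v^i\le e^{-\eta\ell/2}e^{\beta_i}$, so the other terms of the corresponding sum have total mean at most $e^{-\eta\ell/2}$. On a saturated side every term is at most $e^{-\eta\ell/2}$, so the other terms have total mean at most one and variance at most $e^{-\eta\ell/2}$. Hence $\E[\Lambda_{ab}\mid X_a,Y_b]\to1$ uniformly on $\mathcal G$, and $\E(W'-W)\to0$. This gives $Q\ge1-o_\Prob(1)$, and $\E Q\le1$ then gives $Q\to1$.

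If both sides are sparse, $K=e^{-\An/T}\rho/N$, so $Q=\Mh/\E Z\le Z/\E Z$. The last ratio has mean one and therefore also tends to one. Now \eqref{eq:gibbs} gives $\KL(\widehat q\mid G)\to0$. The pairs in $\mathcal G$ carry $G$-mass $W\,\E Z/Z\to1$, and each carries at most $e^{-3\eta\ell/4}\E Z/Z$. Pinsker's inequality proves the final claim.
\end{proof}

\subsection{Pair freezing}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $0<m<1$, the sum $S_m=\sum_j\Gamma_j^{-1/m}$ is positive stable of index $m$. The law of $(\Gamma_j^{-1/m}/S_m)_{j\ge1}$ is the Poisson--Dirichlet law $\mathrm{PD}(m,0)$. At $m=0$ we interpret this sequence as $(1,0,\dots)$ and $-m\log S_m$ as $\log\Gamma_1$.

\begin{theorem}[Poisson--Dirichlet limit]\label{thm:pair}
Suppose that $t_0=t_1=t$, that $T/t\to m\in[0,1)$, and that $D_i\le\ell_i-\eta\ell$ for $i=0,1$. Put $V=\Var_\gamma(\log\rho)$. Then
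\[
\frac{\Ah-\An}t-\frac12\log(2\pi V)\Longrightarrow-m\log S_m.
\]
The decreasing rearrangement of the entries of $\widehat q$ converges in law, in the space of summable sequences, to $\mathrm{PD}(m,0)$. Moreover $\KL(\widehat q\mid G)\to0$ in probability.
\end{theorem}

For $m>0$, the first assertion says that $(2\pi V)^{t/(2T)}e^{\An/T}\Mh\Rightarrow S_m$.

\begin{proof}
Eventually $t>T$. Then $\eps=t$, and stationarity along the diagonal gives $D=\ell$. Put $m_p=T/t$ and $\xi=\log(\sqrt{2\pi V}\rho/N)$. By \eqref{eq:master},
\begin{equation}\label{eq:Kxi}
K=e^{-\An/T}(2\pi V)^{-1/(2m_p)}e^{\xi/m_p}.
\end{equation}
For $f\ge0$ we have
\begin{equation}\label{eq:intensity}
\E\sum_{a,b}f_{ab}=\sqrt{2\pi V}\,\E_\gamma[e^{-\xi}f].
\end{equation}
Under $\gamma$, $\xi$ has variance $V\asymp\ell$ and mean $o(\sqrt V)$. By Lemma~\ref{lem:llt}, the intensity of the point process $\{\xi_{ab}\}$ converges vaguely to $e^{-x}\dd x$, and it gives mass at most $Ce^{-x}$ to every $[x,x+1]$.

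Fix $z>0$. Call $(a,b)$ \emph{high} if $\xi_{ab}\ge-z$, and \emph{regular} if both $u_0(X_a)/n_0$ and $u_1(Y_b)/n_1$ are at most $e^{-\eta\ell/2}$. By \eqref{eq:intensity} and Lemma~\ref{lem:cond}, the expected number of high irregular pairs is $O(e^z\ell^{-3/2})$. Given a regular pair with $X_a=x$, the expected number of other high pairs in its row is at most
\[
n_1e^z\int e^{\xi(x,y)}\dd\mu_1(y)=e^z\sqrt{2\pi V}\,\frac{u_0(x)}{n_0}\le e^z\sqrt{2\pi V}e^{-\eta\ell/2}.
\]
Columns are symmetric. So the expected number of couples of high regular pairs that share an index tends to zero. In particular, the high pairs form a matching with probability tending to one.

We use the following form of the Chen--Stein bound~\cite[Theorem~1]{AGG}. Suppose each indicator $\mathbf 1_\alpha$ is independent of those outside a neighborhood $B_\alpha\ni\alpha$. Then the total variation distance from their sum to the Poisson law of equal mean is at most
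\[
2\sum_\alpha\sum_{\alpha'\in B_\alpha}\E\mathbf 1_\alpha\E\mathbf 1_{\alpha'}+2\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\E\mathbf 1_\alpha\mathbf 1_{\alpha'}.
\]
Apply it to the regular pairs with $\xi_{ab}$ in a fixed finite union of bounded intervals, taking rows and columns as neighborhoods. The first sum is $O(n_0^{-1}+n_1^{-1})$, which vanishes since $\ell_i\ge\eta\ell$. The second was just shown to vanish. Means and void probabilities therefore converge on all such unions. By Kallenberg's criterion~\cite[Proposition~3.22]{Resnick}, $\{\xi_{ab}\}$ converges to the Poisson process $\{-\log\Gamma_j\}$. The intensity bound prevents escape to $+\infty$, so any fixed number of top points converge jointly.

For the remaining pairs, \eqref{eq:intensity} and Lemma~\ref{lem:llt} give
\[
\E\sum_{\xi_{ab}<-z}e^{\xi_{ab}/m_p}\le C_me^{-z(1-m_p)/m_p}.
\]
On the event $\max\xi_{ab}\ge-z_0$, the expected $G$-mass of these pairs is thus at most $C_m\exp\{(z_0-z(1-m_p))/m_p\}$. This tends to zero as $z\to\infty$, uniformly in large $p$. Letting $p$, $z$ and $z_0$ tend to infinity in this order, and using \eqref{eq:Kxi}, proves both limit laws with $-T\log Z$ and $G$ in place of $\Ah$ and $\widehat q$. It also shows that some matching has $G$-mass $1-o_\Prob(1)$. By \eqref{eq:gibbs}, $\Mh/Z\to1$ and $\KL(\widehat q\mid G)\to0$, which transfers the limits.
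\end{proof}

\subsection{Hub freezing}

In the remaining phases a single point of one sample, joined to the other sample, is already nearly optimal. We borrow the word \emph{hub} from the nearest-neighbor literature~\cite{RNI}.

\begin{theorem}[Hub-frozen phases]\label{thm:hub}
Suppose that $t_1\ge(1+\eta)\max\{t_0,T\}$. Suppose also that either side $0$ is saturated, in which case set $\chi=0$, or $t_0\ge(1+\eta)\tau_0$, in which case set $\chi=1$. Then
\[
\Ah=\An+\frac{t_1+\chi t_0}2\log\ell+O_\Prob(t_1).
\]
The same expansion holds when \eqref{eq:emp} is restricted to plans supported on one column.
\end{theorem}

\begin{proof}
Here $\eps=t_0$. Stationarity gives $D_1=\ell_1$, and also $\Delta_0=0$ if $\chi=1$. Put
\[
\zeta=\log\frac{\sqrt\ell\,u_1}{n_1},\qquad\widetilde\beta=\beta_0+\frac\chi2\log\ell,\qquad
S_b=\Bigl(\sum_ae^{t_0\widetilde\beta_{ab}/\tau_0}\Bigr)^{\tau_0/t_0},\qquad F_b=t_1\zeta(Y_b)+t_0\log S_b.
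\]
In \eqref{eq:semi}, bound $U^1$ by one and optimize $U^0$ in each column by H\"older's inequality. For a single column this is exact. With \eqref{eq:master} we obtain
\begin{equation}\label{eq:hub}
\max_bF_b\le\An+\frac{t_1+\chi t_0}2\log\ell-\Ah\le T\log\sum_be^{F_b/T}.
\end{equation}
The relevant changes of measure are
\begin{equation}\label{eq:change}
\E\sum_bf(Y_b)=\sqrt\ell\,\E_\gamma[e^{-\zeta}f],\qquad
\E\sum_af(X_a,y)=\ell^{\chi/2}\,\E_\gamma[e^{-\widetilde\beta}f\mid y].
\end{equation}
By Lemma~\ref{lem:llt}, the expected number of $b$ with $\zeta(Y_b)\in[x,x+1]$ is at most $Ce^{-x}$, and for fixed $x$ it is eventually at least $ce^{-x}$. The $Y_b$ are independent, so $\max_b\zeta(Y_b)$ is tight.

\emph{Right side of \eqref{eq:hub}.} It increases if $T$ is replaced by $T'=t_1/(1+\eta/2)$. Set $\nu=(1+\eta/2)/(1+\eta)<1$, so that $t_0/T'\le\nu$. Since $t_0\ge\tau_0$, we always have $\E[S_b\mid Y_b]\le\ell^{\chi/2}$. If $\chi=1$ and $Y_b\in\mathcal T_1$, the conditional intensity of $\{\widetilde\beta_{ab}\}_a$ gives mass at most $Ce^{-x}$ to $[x,x+1]$. Hence
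\[
\Prob(S_b>s\mid Y_b)\le\E\Bigl[\sum_a\min\{1,(e^{\widetilde\beta_{ab}}/s)^{1+\eta}\}\Bigm|Y_b\Bigr]\le C/s.
\]
In both cases $\E[S_b^\nu\mid Y_b]\le C+\sqrt\ell\,\mathbf 1\{Y_b\notin\mathcal T_1\}$. By \eqref{eq:change}, for fixed $z$,
\[
\E\sum_{b:\,\zeta(Y_b)\le z}e^{F_b/T'}\le\sqrt\ell\,\E_\gamma\bigl[e^{\eta\zeta/2}(C+\sqrt\ell\,\mathbf 1_{\mathcal T_1^c});\ \zeta\le z\bigr]\le C_z.
\]
The right side of \eqref{eq:hub} is therefore at most $O_\Prob(t_1)$.

\emph{Left side of \eqref{eq:hub}.} Let $b$ maximize $\zeta(Y_b)$. It suffices to show that $1/S_b$ is tight. By \eqref{eq:change}, $Y_b$ avoids any prescribed set of $\gamma_1$-measure $O(\ell^{-2})$ with probability tending to one.

If $\chi=0$, we may thus assume that $\gamma(\beta_0\le-\eta\ell/2\mid Y_b)\ge1/2$. The terms of $S_b$ that are at most $e^{-\eta\ell/2}$ then have a sum with conditional mean at least $1/2$ and variance at most $e^{-\eta\ell/2}$. This settles the case.

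If $\chi=1$, let $B(y)=\E_\gamma[\beta_0\mid y]$. In standard coordinates for $\gamma_1$, this is a centered quadratic polynomial with bounded Hessian and variance $O(\ell)$. Tilting $\gamma_1$ by $e^{\pm B/\sqrt\ell}$ therefore has a bounded normalizing constant. It produces a Gaussian with mean of norm $O(1)$ and covariance $I+O_{\rm op}(\ell^{-1/2})$, under which $\zeta$ still has bounded Hessian and variance of order $\ell$. Lemma~\ref{lem:llt} gives
\[
\sqrt\ell\,\E_\gamma[e^{|B|/\sqrt\ell};\ |\zeta|\le z]\le C_z,
\]
so $B(Y_b)/\sqrt\ell$ is tight by \eqref{eq:change}. Suppose that $Y_b\in\mathcal T_1$ and $|B(Y_b)|\le z'\sqrt\ell$. For each fixed $x$, the conditional local limit theorem shows that the expected number of $a$ with $\widetilde\beta_{ab}\in[-x-1,-x]$ is eventually at least $c_{z'}e^x$. These events are independent given the second sample. Letting $x\to\infty$ shows that $\log S_b\ge\max_a\widetilde\beta_{ab}$ is bounded below in probability.
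\end{proof}

\section{Sample-size and penalty scaling}\label{sec:scaling}

\subsection{Equal populations}

Let $\mu_0=\mu_1$ have covariance $\Sigma$, let $n_0=n_1=n\to\infty$, and let $\tau_0=\tau_1=\tau\ge\eta$. The population mass is then one. With $R=2\Sigma(\tau I+2\Sigma)^{-1}$, define
\[
\ell_-(\tau)=-\tfrac14\log\det(I-R)-\tfrac14\tr R,\qquad
\ell_+(\tau)=\tfrac12\log\det(I+\Sigma/\tau)-\tfrac14\tr R.
\]

\begin{corollary}[Three-phase diagram]\label{cor:null}
One has $0<\ell_-<\ell_+$, and the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item If $\log n\le(1-\eta)\ell_-(\tau)$, let $\tau_*$ solve $\ell_-(\tau_*)=\log n$. Then $\limsup\tau/\tau_*<1$. Whenever $\tau/\tau_*\to m$, the conclusions of Theorem~\ref{thm:pair} hold with $t=2\tau_*$.
\item If $(1+\eta)\ell_-(\tau)\le\log n\le(1-\eta)\ell_+(\tau)$, then
\[
\Mh=(1+o_\Prob(1))\,n\det(I-R)^{1/2},
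\]
and $\KL(\widehat q\mid G)$ and $\max\widehat q_{ab}$ tend to zero in probability.
\item If $(1+\eta)\ell_+(\tau)\le\log n\le\eta^{-1}\ell_+(\tau)$, then $t_0=t_1=t\in(\tau,2\tau)$ and
\[
\Mh=(\log n)^{-(t-\tau)/\tau}\exp\{-\An/(2\tau)+O_\Prob(1)\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By symmetry and concavity we may take $t_0=t_1=t$. For an arbitrary $t>\tau$, put $\kappa=\eps(t,t)/t\in(0,1]$, $h_j=2\lambda_j(\Sigma)/(t+2\lambda_j(\Sigma))$ and $y_j=g_j/t$. Then $y_j(y_j+\kappa)=h_j^2(1+y_j)^2$ and $J=\frac12\sum\log(1+y_j/\kappa)$. By Appendix~\ref{app:gauss}, the eigenvalues of $\Sigma^{-1}P_0$ are
\[
(1-h_j)(1+y_j)=1-h_j(1+y_j)(1-s_j).
\]
For $t\ge2\tau$ we have $\kappa=1$, $s_j=h_j$, and these eigenvalues equal $(1+h_j)^{-1}$. Substitution in \eqref{eq:meanvar} gives $D_0+J/2=\ell_-(t/2)$ and $D_0+J=\ell_+(t/2)$. The derivative of $\Psi(t,t)$ is $2(D_0+J-\log n)$ for $t<2\tau$ and $2(D_0+J/2-\log n)$ for $t>2\tau$. The maximizer is therefore $2\tau_*$ in case (i), equals $2\tau$ in case (ii), and solves $D_0+J=\log n$ in case (iii).

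It remains to verify the hypotheses of Section~\ref{sec:second}, with a smaller margin. The $h_j$ are of order $1/t$ and are bounded away from one. As long as $\kappa$ is bounded below, each of $D_0$ and $J$ has the form $\sum_jh_j^2f(h_j,\kappa)$, with $f$ positive and continuous on a compact set. Both are then of order $p/t^2$, and both change by a factor $1+o(1)$ when $t$ does.

In case (i) this gives $t\ge(1+c)2\tau$, $D_0\asymp J\asymp\ell$ and $\ell_0-D_0=J/2$, so Theorem~\ref{thm:pair} applies. In case (ii) we have $D_0\asymp J\asymp\ell$, $\Delta_i=\ell_+-\log n\ge c\ell$ and $2D_i\le D=2\ell_-\le(1-c)\ell$. Both sides are sparse, and $\E Z=n\det(I+2\Sigma/\tau)^{-1/2}$. In case (iii), the inequality $(1+y_j/\kappa)^2\ge1+h_j^2/\kappa^2$ gives
\[
\frac p4\log\Bigl(1+\frac c{\kappa^2\tau^2}\Bigr)\le J\le\log n\le\frac{Cp}{\tau^2}.
\]
Thus $\kappa\ge c$, so $t-\tau\ge c\tau$, and the continuity above gives $2\tau-t\ge c\tau$. Both sides are critical, $D_0\asymp J\asymp\ell$, and $\ell_i-D_i=\ell-D=J$. Theorem~\ref{thm:unfrozen} applies with $\chi=2$ and $\eps=2(t-\tau)$.
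\end{proof}

\begin{corollary}[Critical penalty scale]\label{cor:scale}
In the same setting, let $\log n=o(p)$ and $\tau=\bar\tau(\tr\Sigma^2/\log n)^{1/2}$. The three cases of Corollary~\ref{cor:null} occur for
\[
0<\bar\tau<1/\sqrt2,\qquad 1/\sqrt2<\bar\tau<\sqrt3/2,\qquad \bar\tau>\sqrt3/2,
\]
respectively. In the first case the limiting law of the plan is $\mathrm{PD}(\sqrt2\,\bar\tau,0)$. If instead $\tau$ is fixed, the closest pair carries a fraction $1-o_\Prob(1)$ of the transported mass.
\end{corollary}

\begin{proof}
As $\tau\to\infty$, uniformly in $p$, one has $\ell_-(\tau)\sim\tr\Sigma^2/(2\tau^2)$ and $\ell_+(\tau)\sim3\tr\Sigma^2/(4\tau^2)$. Hence $\tau_*^2\sim\tr\Sigma^2/(2\log n)$. A fixed penalty corresponds to $m=0$.
\end{proof}

For $n\asymp p$, the regime of~\cite{YZ}, the plan therefore changes its structure at $\tau_p\asymp\sqrt{p/\log p}$, far below the scale $\tau_p\asymp p$ found there.

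\begin{remark}[Numerical values]
Take $\Sigma=I$ and $\tau=2$, as in the two-sample experiment of~\cite{YZ}. Then
\[
\ell_-/p=\tfrac14(\log2-\tfrac12)\simeq0.0483,\qquad \ell_+/p=\tfrac12(\log\tfrac32-\tfrac14)\simeq0.0777,
\]
and $\Mh\sim n2^{-p/2}$ between the two boundaries. At $p=200$ the boundaries correspond to $n\simeq1.6\times10^4$ and $n\simeq5.6\times10^6$. These numbers are evaluations of the formulas, not simulation results.
\end{remark}

\subsection{General populations with subexponential samples}

For subexponential samples, the ridge product reduces to three variances. Put
\[
\bar c=\|\delta\|^2+\tr\Sigma_0+\tr\Sigma_1,\qquad v_i=2\tr\Sigma_i^2+4\delta^\top\Sigma_i\delta,\qquad v_{01}=4\tr(\Sigma_0\Sigma_1).
\]

\begin{corollary}[Three-variance formula]\label{cor:sub}
If $\ell\to\infty$, $\ell=o(p)$ and $T=o(\sqrt p)$, then
\[
\Ah=\bar c-\min_{t_i\ge\tau_i}\Bigl\{\frac{v_0}{2t_0}+\frac{v_1}{2t_1}+\frac{v_{01}}{2\eps(t)}+\sum_{i=0}^1(t_i-\tau_i)\ell_i\Bigr\}+o_\Prob(\sqrt{p\ell}).
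\]
\end{corollary}

\begin{proof}
For $t_i\ge\eps\ge1$, equation \eqref{eq:g} and the bound $g_j\le2\overline\lambda$ give $g_j=4\lambda_j(\Sigma_0\Sigma_1)/\eps+O(\eps^{-2})$. Expanding \eqref{eq:ridge} yields
\[
\Ecal=\bar c-\frac{v_0}{2t_0}-\frac{v_1}{2t_1}-\frac{v_{01}}{2\eps}+O(p/\eps^2).
\]
Fix a small $\kappa>0$. On the convex set $\{\eps(t)\ge\kappa\sqrt{p/\ell}\}$, the remainder is $O(\ell/\kappa^2)=o(\sqrt{p\ell})$. The expression in braces is at most $C\sqrt{p\ell}$ at $t_i=\tau_i+\sqrt{p/\ell}$, and at least $c\sqrt{p\ell}/\kappa$ wherever $\eps(t)\le\kappa\sqrt{p/\ell}$. By concavity, both $\Psi$ and its approximation are maximized in this convex set. The claim follows from Theorem~\ref{thm:first}.
\end{proof}

For fixed penalties and $n_0=n_1$, the minimizer in Corollary~\ref{cor:sub} lies on the diagonal when $|v_0-v_1|\le v_{01}$, and in a hub region otherwise. If $\delta=0$ and $\Sigma_1=\sigma\Sigma_0$ with $\sigma\ge1$, the change occurs at $\sigma=1+\sqrt2$.

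\section{Conclusion}

The ridge product continues to govern Gaussian KL-UOT when the populations are replaced by raw samples, provided it is evaluated at effective penalties and with an induced coupling entropy. The same two effective penalties select the phase, give the logarithmic correction, and give the Poisson--Dirichlet index of the pair-frozen plan.

Two problems are left open. The windows around the phase boundaries are not analyzed. In the phases with a critical side and in the hub phases, the remainder is shown to be tight but its limit is not identified. With a critical side the relevant pairs form a sparse random graph, so identifying that limit appears to require a local analysis of the kind used for random assignment.

\appendix

\section{The Gaussian entropic problem}\label{app:gauss}

We prove Proposition~\ref{prop:ridge}. Replacing $\gamma$ by the Gaussian with the same first two moments preserves $\mathcal C$ and does not increase $D_0,D_1,D$. For Gaussians, the means $e_0,e_1$ contribute
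\[
\|e_0-e_1\|^2+\sum_i\frac{t_i}2(e_i-m_i)^\top\Sigma_i^{-1}(e_i-m_i),
\]
whose minimum is the first term of \eqref{eq:ridge}. For the centered problem, use
\[
\int\|x\|^2\dd\gamma_i+t_i\KL\bigl(\gamma_i\mid\N(0,\Sigma_i)\bigr)=t_i\KL\bigl(\gamma_i\mid\N(0,R_i/r_i)\bigr)-\frac{t_i}2\log\det(I-R_i).
\]
Whiten the two new reference measures and take a singular value decomposition of $R_0^{1/2}R_1^{1/2}$. In the resulting coordinates $(x',y')$,
\[
2x^\top y=\sum_j(t_0t_1x_j)^{1/2}x_j'y_j'.
\]
Relative entropy with respect to a product measure is superadditive, so the pairs $(x_j',y_j')$ may be taken independent. A pair with standard deviations $\sigma_0,\sigma_1$ and correlation $s$ contributes
\[
\sum_i\frac{t_i}2(\sigma_i^2-1-\log\sigma_i^2)-g-\frac\eps2\log(1-s^2),\qquad g=(t_0t_1x_j)^{1/2}\sigma_0\sigma_1s.
\]
Since $0<x_j<1$, the minimum is attained with $\sigma_i>0$ and $0<s<1$. The stationarity equations are $\sigma_i^2=1+g/t_i$ and $s^2=g/(g+\eps)$. They imply \eqref{eq:g}, which has exactly one positive root. Substitution gives \eqref{eq:ridge}.

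Uniqueness follows from strict convexity of $D$. Perturbing $\gamma$ to $(1+\epsilon f)\gamma$, with $f$ bounded and centered, shows that the left side of \eqref{eq:EL} is constant. Integration identifies the constant. The function $\Ecal$ is a minimum of affine functions whose optimal slope $(D_0,D_1,J)$ depends continuously on the parameters, so this slope is its gradient.

For (iii), $\sigma_i\ge1$ gives $P_i\succeq R_i/r_i=(\Sigma_i^{-1}+r_iI)^{-1}$. Also
\[
\prod_i\frac{g_j}{g_j+t_i}\le x_j\le\prod_i\frac{2\overline\lambda}{2\overline\lambda+t_i},
\]
so $g_j\le2\overline\lambda$. Finally, let $P_{01}$ be the cross-covariance of $\gamma$. An invertible linear change of $x$ about its mean preserves $J$. Stationarity under such changes gives $P_0(\Sigma_0^{-1}+r_0I)=I+r_0P_{01}$, and symmetrically for $P_1$. Suppose that $\|P_0\|_{\rm op}\ge\|P_1\|_{\rm op}$. Then $\|P_{01}\|_{\rm op}\le\|P_0\|_{\rm op}$, whence
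\[
(\overline\lambda^{-1}+r_0)\|P_0\|_{\rm op}\le1+r_0\|P_0\|_{\rm op}.
\]
This gives $\|P_0\|_{\rm op}\le\overline\lambda$. The other case is symmetric.

\section{Local estimates for Gaussian quadratic forms}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:llt}]
We follow the Fourier method of Stone~\cite{Stone}. For $\xi\in\R^k$, an orthogonal change of variables gives
\[
\xi^\top(\Xi-\E\Xi)=\sum_j\bigl\{\tfrac12a_j(z_j^2-1)+b_jz_j\bigr\},\qquad a_j^2\le2h^2\|\xi\|^2,\qquad\sum_j(\tfrac12a_j^2+b_j^2)=\xi^\top V\xi.
\]
The characteristic function of $\Xi-\E\Xi$ is therefore
\[
\phi(\xi)=\prod_j(1-\mathrm ia_j)^{-1/2}\exp\Bigl\{-\frac{\mathrm ia_j}2-\frac{b_j^2}{2(1-\mathrm ia_j)}\Bigr\}.
\]
Using $\log(1+a^2)\ge a^2/(1+a^2)$, we get
\[
|\phi(\xi)|\le\exp\Bigl\{-\frac{\xi^\top V\xi}{2(1+2h^2\|\xi\|^2)}\Bigr\},
\]
while $\log\phi(\xi)=-\frac12\xi^\top V\xi\,(1+O(h\|\xi\|))$ as $\xi\to0$. Let $f$ be continuous and integrable, with compactly supported Fourier transform. Then
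\[
(\det V)^{1/2}\E f(\Xi-\E\Xi-z)=(2\pi)^{-k}\int\widehat f(V^{-1/2}\omega)\,\phi(V^{-1/2}\omega)\,e^{-\mathrm i\omega^\top V^{-1/2}z}\dd\omega.
\]
The integrand is dominated by a Gaussian function that depends only on $f$ and $h$. Taking for $f$ a majorant of the unit cube proves the first claim. Dominated convergence, which is uniform in $z$, proves the second claim with $f$ in place of $\mathbf 1_B$. The indicator of a box lies between two such functions with arbitrarily close integrals, and this completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
We use two standard facts~\cite{Janson}. A Gaussian quadratic polynomial satisfies $\|f\|_4\le3\|f\|_2$. For a jointly Gaussian pair with largest canonical correlation $s$, one has $\Var\E[f(y)\mid x]\le s^2\Var f(y)$.

Since $t_i\ge\eps\ge\eta$, Proposition~\ref{prop:ridge}(iii) gives $s_j\le1-c$ and $P_i\succeq cI$. The $\lambda_j$ in \eqref{eq:meanvar} are then bounded below as well as above, so each of the three variances is comparable to the corresponding mean, and hence to $\ell$. The fourth-moment bound gives the deviation estimate.

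Take canonical coordinates in which $x,z$ are independent standard Gaussians and $y_j=s_jx_j+\bar s_jz_j$, with $\bar s_j=(1-s_j^2)^{1/2}$. Then
\[
\iota:=\log\frac\rho{u_0u_1}=\tfrac12\|y\|^2-\tfrac12\|z\|^2+\text{const}.
\]
Given $x$, the pair $(\beta_0,\beta_1)$ equals $(\iota,\iota+\log u_1)$ up to constants. It therefore suffices to study $F=\xi_1\iota+\xi_2\log u_1$ with $\|\xi\|=1$. If $\mathsf H$ is its Hessian in $(x,z)$, then for some vector $b$,
\begin{equation}\label{eq:condvar}
\Var(F\mid x)=\tfrac12\|\mathsf H_{zz}\|_F^2+\|\mathsf H_{zx}x+b\|^2.
\end{equation}
The function $F+\xi_1\|z\|^2/2$ depends on $y$ alone, which gives $\bar s_j(\mathsf H_{zx})_{jj}-s_j(\mathsf H_{zz})_{jj}=s_j\xi_1$. By Cauchy--Schwarz,
\[
\E\Var(F\mid x)\ge\tfrac12\xi_1^2\sum_js_j^2\ge c\,\xi_1^2J\ge c\,\xi_1^2\ell.
\]
We also have $\E\Var(\log u_1\mid x)\ge c\Var(\log u_1)\ge c\ell$ and $\Var\iota\le C\ell$. When $|\xi_1|$ is below a small constant, the triangle inequality therefore gives $\E\Var(F\mid x)\ge c\ell$. Together, the two estimates give this bound for every unit vector $\xi$.

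By the Poincar\'e inequality and $\|\mathsf H\|_{\rm op}\le C$, the quadratic polynomial \eqref{eq:condvar} has variance $O(\ell)$. It is thus within any fixed multiple of $\ell$ of its mean with probability $1-O(\ell^{-2})$. Three directions $\xi$ determine the conditional covariance matrix, and this yields $\mathcal T_0$. The set $\mathcal T_1$ is obtained symmetrically. The unconditional bounds follow from Lemma~\ref{lem:var} and $\Var F\ge\E\Var(F\mid x)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{LMS} M. Liero, A. Mielke, and G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.}, 211:969--1117, 2018.
\bibitem{CPSV} L. Chizat, G. Peyr\'e, B. Schmitzer, and F.-X. Vialard. Unbalanced optimal transport: Dynamic and Kantorovich formulations. \emph{J. Funct. Anal.}, 274:3090--3123, 2018.
\bibitem{YZclosed} J. Yang and Y. Zhang. Closed forms for Gaussian Kullback--Leibler unbalanced optimal transport without coupling entropy. arXiv:2605.02497, 2026.
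\bibitem{YZ} J. Yang and Y. Zhang. High-dimensional spectral limits for Gaussian KL-unbalanced optimal transport. arXiv:2608.26693, 2026.
\bibitem{VV} A. Vacher and F.-X. Vialard. Semi-dual unbalanced quadratic optimal transport: Fast statistical rates and convergent algorithm. In \emph{Proc. ICML}, 2023.
\bibitem{PII} D. Ponnoprat, N. Isobe, and M. Imaizumi. Minimax optimal estimation of transport-growth pairs in unbalanced optimal transport. arXiv:2605.08705, 2026.
\bibitem{Fatras} K. Fatras, T. S\'ejourn\'e, R. Flamary, and N. Courty. Unbalanced minibatch optimal transport; applications to domain adaptation. In \emph{Proc. ICML}, 2021.
\bibitem{SLY} N. Saldi, T. Linder, and S. Y\"uksel. Output constrained lossy source coding with limited common randomness. \emph{IEEE Trans. Inform. Theory}, 61:4984--4998, 2015.
\bibitem{BWO} Y. Bai, X. Wu, and A. \"Ozg\"ur. Information constrained optimal transport: From Talagrand, to Marton, to Cover. \emph{IEEE Trans. Inform. Theory}, 69:2059--2073, 2023.
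\bibitem{ZYW} Z. Zhang, E.-H. Yang, and V. K. Wei. The redundancy of source coding with a fidelity criterion. I. Known statistics. \emph{IEEE Trans. Inform. Theory}, 43:71--91, 1997.
\bibitem{Derrida} B. Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24:2613--2626, 1981.
\bibitem{Ruelle} D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. \emph{Comm. Math. Phys.}, 108:225--239, 1987.
\bibitem{BK} E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.}, 16:1--14, 2006.
\bibitem{BM} G. Biroli and M. M\'ezard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.
\bibitem{CFJ} T. Cai, J. Fan, and T. Jiang. Distributions of angles in random packing on spheres. \emph{J. Mach. Learn. Res.}, 14:1837--1864, 2013.
\bibitem{Janati} H. Janati, B. Muzellec, G. Peyr\'e, and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. In \emph{Adv. Neural Inf. Process. Syst.}, 33, 2020.
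\bibitem{RZ} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In \emph{Proc. AISTATS}, 2016.
\bibitem{SCP} E. C. Song, P. Cuff, and H. V. Poor. The likelihood encoder for lossy compression. \emph{IEEE Trans. Inform. Theory}, 62:1836--1849, 2016.
\bibitem{Talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.
\bibitem{Luenberger} D. G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.
\bibitem{AGG} R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: The Chen--Stein method. \emph{Ann. Probab.}, 17:9--25, 1989.
\bibitem{Resnick} S. I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.
\bibitem{RNI} M. Radovanovi\'c, A. Nanopoulos, and M. Ivanovi\'c. Hubs in space: Popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.}, 11:2487--2531, 2010.
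\bibitem{Stone} C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.}, 36:546--551, 1965.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\end{thebibliography}
\end{document}
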